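# Optimal Stability of Task-Aware Multi-Hop Clustering in Dense Free-Flow Highway VANETs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Hierarchical federated learning in Vehicular Ad hoc Networks (VANETs) relies on multi-hop clusters that should use few cellular links and rarely need repair. However, existing protocols balance these goals heuristically. This paper determines the optimal trade-off for Poisson traffic on a straight road with a fixed transmission range. Each vehicle keeps a constant speed, drawn from a density that is continuous and positive on a compact interval, and belongs to one of $Q$ task classes that cannot share a cluster. Let $N$ and $K$ be the mean numbers of vehicles and cluster heads in a road segment of twice the transmission range, and let $h$ be the hop limit. For fixed $h$ and $K$ and $N\to\infty$, we characterize the least rate $\Lambda^\star$ of parent changes per segment over all stationary policies, including those that know the future. No policy exists if $K<Q/h$. If $Q/j<K<Q/(j-1)$ with $2\le j\le h$, then $\Lambda^\star=\Theta(N^{1/(h-j+1)})$. If $K>Q$, then $\Lambda^\star\sim\Phi_h(K)N^{1/h}$, where $\Phi_h(K)$ is given by an explicit one-dimensional quantization problem. For large $K$, this constant is governed by the Rényi entropy of order $1/(h+1)$ of task class and speed. A causal clustering rule attains these rates.

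**Index Terms**—Cluster stability, hierarchical federated learning, multi-hop clustering, stochastic geometry, vehicular networks.

## I. Introduction

Vehicular Ad hoc Networks (VANETs) use clustering to reduce their dependence on the cellular network. Cluster members (CMs) forward their traffic over vehicle-to-vehicle links, and only the cluster heads (CHs) contact the infrastructure. In the hierarchical multi-task learning framework of HaghighiFard and Coleri [1], each CH uploads one aggregated model per round. Clusters are formed under a hop limit according to relative speed, model similarity, and task affinity, and a CM repeats the association procedure when it loses its parent. The number of CHs therefore determines the cellular load, while the rate of parent changes determines how often the aggregation trees must be repaired. The simulations in [1] show that additional hops reduce the cellular load substantially, but its convergence analysis takes the clusters as given. This leaves a basic design question open: how stable can any task-aware clustering be for a given cellular budget and hop limit?

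### A. Related Work

Mobility-aware clustering favors links between vehicles that move alike. MOBIC [2] elects CHs by relative mobility, and VMaSC [3] uses average relative speed to build multi-hop clusters with cellular backhaul. The frameworks in [1], [4] combine such clusters with multi-task learning, and many other designs are surveyed in [5]. Analytical studies model the lifetime of single-hop clusters [6], the maintenance overhead of clustered hierarchies [7], and velocity-aware association with base stations [8]. However, these works evaluate particular rules and do not identify the best performance of all multi-hop rules.

Algorithmic work addresses related worst-case problems. Discrete mobile centers [9] maintain a near-minimal set of single-hop centers for moving points. Facility location in evolving metrics [10] charges for reassignments and approximates the best schedule. Connected $k$-center [11] combines a connectivity graph with a separate dissimilarity metric in a static network. These results do not give the optimal repair rate as a function of traffic density and hop limit.

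The closest mathematical results concern static trees and quantization. For fixed $h$, the lightest depth-$h$ spanning tree of $n$ evenly spaced points in a unit interval has weight of order $n^{1/h}$ [12], and analogous laws hold for random Euclidean points [13]. Our exponent $1/h$ has the same origin, and our large-$K$ formula follows the high-resolution argument of Zador [14]. However, in a single snapshot, one hop can both extend a cluster along the road and connect vehicles of similar speed. The thresholds and constants proved here arise because a hop cannot keep doing both as the vehicles move. We establish this through an elementary point-process estimate inspired by velocity averaging in kinetic theory [15].

### B. Main Contributions

All results concern the free-flow model of Section II, with fixed $h$ and $K$ and $N\to\infty$. The contributions are as follows.

- We determine the growth exponent of the optimal parent-change rate for every hop limit and every CH budget outside the thresholds $K=Q/j$, $1\le j\le h$. The exponent is a step function of the budget, so an arbitrarily small increase across a threshold can improve stability by a power of $N$.
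- For $K>Q$, we determine the exact leading constant. To our knowledge, this is the first matching converse and construction for the stability of multi-hop vehicular clustering.
- We prove the converse for arbitrary stationary policies. They may know all trajectories, coordinate globally, and change roles and depths at any time.
- We give a causal rule that attains the optimal order, and the optimal constant for $K>Q$. It needs only current positions and speeds, the traffic statistics, and shared random offsets.

Section II defines the model, and Section III presents the clustering rule. Section IV proves the converse and the main theorem. Section V evaluates the result in closed form, and Section VI concludes.

## II. System Model

We consider an infinite straight road with transmission range $R$. We take $2R$ as the unit of length, so two vehicles can communicate when their distance is at most $1/2$. Vehicle $i$ has a task class $\tau_i\in\{1,\dots,Q\}$, a constant speed $v_i$, and position $x_i(t)=x_i+v_it$. The triples $(x_i,\tau_i,v_i)$ form a Poisson process with intensity $Nf_\tau(v)\,dx\,dv$. Each $f_\tau$ is continuous and positive on a compact interval $I_\tau$ of positive length and vanishes elsewhere. The class probabilities $q_\tau=\int f_\tau$ sum to one. A class may represent a set of active tasks, and $Q=1$ corresponds to clustering without task restrictions.

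A *policy* assigns each vehicle a parent $p_t(i)$ at every time $t$, with $p_t(i)=i$ for a CH. The parent must belong to the same class and be within distance $1/2$, and following parents must lead to a CH in at most $h$ hops. Each function $t\mapsto p_t(i)$ is right-continuous, with finitely many changes in bounded intervals. The policy may be randomized and may depend on the entire past and future. We require only that the joint law of traffic and policy be invariant under shifts of space and time.

The *intensity* of a set of vehicles is its mean number per unit length. A rule is *covariant* if it commutes with translations of the road. We write $\mathbb P^0$ and $\mathbb E^0$ for the Palm law of a typical vehicle, so a covariant set $B$ has intensity $N\mathbb P^0(B)$. We use two standard facts. By the Mecke formula, the other vehicles seen from a typical vehicle form the original Poisson process [16]. By the mass-transport principle, any covariant transfer of nonnegative mass has equal mean amounts sent and received per unit length [17].

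The instability of a policy is

$$
\Lambda=N\,\mathbb E^0\big[\text{number of parent changes during }(0,1]\big].
$$

Becoming or ceasing to be a CH counts as a change. A vehicle that keeps its parent is not charged when an ancestor re-associates. Let $\Lambda^\star$ be the infimum of $\Lambda$ over policies whose CH intensity is at most $K$. The quantities $h$, $Q$, $K$, and $f$ are fixed as $N\to\infty$.

## III. Speed-Tree Clustering in Multi-Hop VANETs

The proposed rule first arranges nominal speeds in trees. It then places a moving lattice of virtual points at each nominal speed and elects vehicles to occupy these points.

### A. Speed Trees

For $j\ge1$, define

$$
\alpha_j=\Big(\frac{j!}{2^{j-1}}\Big)^{1/j},\qquad
\beta_j=\alpha_j\int_{-1/2}^{1/2}|z|^{1/j}dz=\frac{j\,(j!)^{1/j}}{2(j+1)}.
$$

The arithmetic-geometric mean inequality gives, for $w,D>0$,

$$
\min_{n>0}\frac{w+\beta_jn^{1+1/j}/D}{n}=\alpha_{j+1}\Big(\frac{w}{D^{j}}\Big)^{1/(j+1)}, \tag{1}
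$$

where the minimizer is a constant multiple of $(wD)^{j/(j+1)}$.

A *speed tree* of height $e$ on an interval $I$ consists of a root speed $a\in I$ at level $0$ and successively finer partitions of $I$ into intervals, called cells, at levels $1,\dots,e-1$. The nominal speed of a cell is its midpoint. Its parent is the cell containing it at the preceding level, or the root for a level-1 cell. Let $a(v)$ be the nominal speed of the last-level cell containing $v$, with $a(v)=a$ if $e=1$. Under a vehicle density $\rho(v)$, the *cost* of the tree is the sum of the absolute speed differences along its edges, plus $\int_I\rho(v)|v-a(v)|\,dv$.

**Lemma 1 (Speed-Tree Design).** *Fix $e\ge1$, $\varepsilon>0$, a compact interval $I$, a point $a\in I$, and a positive continuous function $g$ on $I$. There is $c>0$ such that, for all large $n$, some speed tree of height $e$ with root $a$ has cells of length at least $cn^{1/e-1}$ and cost under density $ng$ at most*

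$$
(1+\varepsilon)\,\alpha_e\,n^{1/e}\int_I\big(g(v)|v-a|\big)^{1/e}dv .
$$

*Proof:* The case $e=1$ is immediate. Let $e\ge2$ and fix a small $\eta>0$. Apply the induction hypothesis to the uniform density on $[-1/2,1/2]$ and rescale. An interval of length $\ell$ with density at most $D$ then has a tree of height $e-1$, rooted at its midpoint, of cost at most $(1+\eta)\beta_{e-1}(D\ell)^{1+1/(e-1)}/D$, provided $D\ell$ is large. Its cells have length $\Omega(\ell(D\ell)^{1/(e-1)-1})$.

Divide $I$ into finitely many fixed pieces. For a piece $P$, put $D=n\max_Pg$ and $w=\max_P|v-a|>0$. Divide $P$ into equal level-1 cells of length $\ell$ such that $D\ell$ is $1+o(1)$ times the minimizer of (1) for $j=e-1$. Then $\ell=\Theta(n^{-1/e})$. Equip each cell with the tree above. By (1), the cost contributed by $P$ is at most

$$
\frac{|P|}{\ell}\Big(w+(1+\eta)\frac{\beta_{e-1}(D\ell)^{1+1/(e-1)}}{D}\Big)
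\le(1+\eta+o(1))\,|P|\,\alpha_e(Dw)^{1/e}.
$$

Summing gives an upper Riemann sum for the stated integral, so sufficiently small pieces and $\eta$ suffice. Since $D\ell=\Theta(n^{1-1/e})$, all cells have length $\Omega(n^{1/e-1})$. ∎

### B. Moving Lattices and Relay Election

A *codebook* $S$ specifies a finite nonempty set $S_\tau\subset I_\tau$ for each class. Put $|S|=\sum_\tau|S_\tau|$ and

$$
\Psi_e(S)=\alpha_e\sum_{\tau}\int_{I_\tau}\big(f_\tau(v)\,\mathrm{dist}(v,S_\tau)\big)^{1/e}dv. \tag{2}
$$

Fix a codebook, $j\in\{1,\dots,h\}$, and $\varepsilon\in(0,1/10)$. Set

$$
e=h-j+1,\qquad \omega=N^{1/e},\qquad L=1-4\varepsilon,\qquad \theta=\sqrt\omega/N .
$$

For each $a\in S_\tau$, apply Lemma 1 with $n=N$ and $g=f_\tau$ to the interval of speeds whose nearest point in $S_\tau$ is $a$. Each non-root nominal speed carries a lattice of virtual points with spacing $L$, moving at that speed.

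Each root speed carries a moving *backbone*. Its head points are spaced $jL$ apart, and each head point has auxiliary points at offsets $kL/2$ for $1\le|k|\le j-1$. The backbone points with $k\equiv j-1\pmod 2$, counting head points as $k=0$, form a lattice with spacing $L$. This is the lattice of the root speed. All backbone points have level $0$.

Each vehicle draws an independent uniform label from $\{0,\dots,h-1\}$. Time is divided into epochs of length $\varepsilon/(2\theta)$, with a uniform random phase.

**Algorithm 1: Speed-Tree Clustering in One Epoch**

1. Draw independent uniform offsets for all backbones and non-root lattices.
2. For each virtual point of class $\tau$, level $d$, and speed $a$, consider the class-$\tau$ vehicles with label $d$, distance at most $\varepsilon/2$, and speed within $\theta$ of $a$. Elect the nearest one. If there is none, the point is *vacant*.
3. Throughout the epoch, each auxiliary backbone point targets the next point toward its head point. Each point of a non-root lattice targets the nearest point in the lattice of its parent speed.
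4. An elected vehicle inherits the target of its point. Any other vehicle, of speed $v$, targets the nearest point in the lattice of $a(v)$ for its class.
5. Vehicles elected for head points, and vehicles whose target is vacant, act as CHs. Every other vehicle takes as its parent the vehicle elected for its target.

Lines 1–2 are executed once per epoch, whereas Lines 3–5 follow the current positions. The backbone uses $j-1$ hops to extend coverage, and the remaining $e$ hops connect progressively closer speeds.

**Lemma 2 (Achievable Performance).** *For large $N$, Algorithm 1 is a policy with hop limit $h$. Its CH intensity is at most $|S|/(jL)+o(1)$, and*

$$
\Lambda\le(1+\varepsilon)L^{-2}\,\Psi_e(S)\,N^{1/e}+2\sqrt\omega/\varepsilon .
$$

*Proof:* No vehicle is elected twice. Different levels use different labels. Distinct nominal speeds of one class and level are more than $2\theta$ apart, because the roots are fixed and the cells have length $\Omega(\omega/N)$. Points sharing a class, level, and speed are at least $L/2>\varepsilon$ apart.

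An elected vehicle drifts by at most $\varepsilon/2$ during an epoch and thus stays within $\varepsilon$ of its point. Every link therefore has length at most $L/2+2\varepsilon=1/2$, and every depth is at most $(j-1)+e=h$. The uniform phase and offsets give stationarity.

The number of candidates for a point is Poisson with mean $\Omega(N\theta)=\Omega(\sqrt\omega)$. Hence a point is vacant with probability at most $\pi=\exp(-\Omega(\sqrt\omega))$. Virtual points have total intensity $O(N)$, so those with a vacant target have intensity $O(N\pi)$. By the Mecke formula, the same bound holds for unelected vehicles with a vacant target. Since $N\pi\to0$, the CH bound follows.

Epoch boundaries contribute at most $2N\theta/\varepsilon=2\sqrt\omega/\varepsilon$ to $\Lambda$. Within an epoch, a parent changes only when the target changes. An object moving at speed $u$ relative to a lattice changes its nearest point at mean rate $|u|/L$, and each lattice has intensity $1/L$. These changes therefore contribute at most $L^{-2}$ times the total cost of the speed trees. Lemma 1 completes the proof. ∎

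## IV. Stability Analysis

This section shows that no policy improves on the order of Lemma 2 with the best feasible $j$, or on its optimized constant when $K>Q$.

#### 1) Ancestors and Shared Link Costs

Consider a covariant forest on the vehicles, with depth at most $h$ and links of length at most $1/2$. Let $y(i)$ be the absolute speed difference between $i$ and its parent, with $y(i)=0$ at roots. For $0\le d\le h$, let $A_d(i)$ be the ancestor of $i$ at depth $d$, and put $A_d(i)=i$ if $i$ has depth at most $d$.

Vehicles with the same $A_d$ form a *level-$d$ group*. Let $s_d(i)$ be the size of the group containing $i$. The groups are nested, $s_0(i)$ is the size of the tree containing $i$, and $s_h(i)=1$. Sharing the cost of each link equally among the vehicles below it gives

$$
c(i)=\sum_{d=1}^h\frac{|v_{A_d(i)}-v_{A_{d-1}(i)}|}{s_d(i)},\qquad \mathbb E^0c=\mathbb E^0y. \tag{3}
$$

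Since group sizes do not increase with the level,

$$
|v_{A_{d'}(i)}-v_{A_{d-1}(i)}|\le c(i)\,s_d(i),\qquad d\le d'\le h. \tag{4}
$$

#### 2) Auxiliary Bounds

**Lemma 3 (Relative Speed).** *At any fixed time, the forest of a policy satisfies $N\mathbb E^0y\le\Lambda$.*

*Proof:* While a vehicle keeps its parent, their relative displacement changes by at most $1$. The integral of its relative speed over $[0,T]$ is therefore at most one plus its number of parent changes. Take expectations, use stationarity, divide by $T$, and let $T\to\infty$. ∎

**Lemma 4 (Group Growth).** *Suppose a forest as above satisfies $N\mathbb E^0y\le\omega$ for some $\omega\ge1$. For every $\delta>0$, there is $M_0$, depending only on $\delta$, $h$, and $f$, such that*

$$
\mathbb P^0\big(s_d\le\sigma,\ s_{d-1}\ge M_0\,\omega\sigma\big)\le\delta
\qquad\text{for all }1\le d\le h,\ \sigma>0 .
$$

*Proof:* We may assume $\sigma\ge1$. Put $\eta=\delta/3$, and let $G$ be the set of vehicles with $s_d\le\sigma$ and $c\le\omega/(\eta N)$. By (3) and Markov's inequality, the bound on $c$ fails with probability at most $\eta$. By mass transport, the probability of belonging to $G$ while $G$ makes up at most a fraction $\eta$ of one's level-$(d-1)$ group is also at most $\eta$.

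By (4), two members of $G$ in one such group differ by at most $h$ in position and $2\omega\sigma/(\eta N)$ in speed. Let $n(i)$ count all vehicles this close to $i$, including $i$. With $F=\sup_v\sum_\tau f_\tau(v)$, the Mecke formula gives

$$
\mathbb E^0n\le(1+8hF/\eta)\,\omega\sigma .
$$

Every remaining vehicle in the stated event has $n(i)\ge\eta M_0\omega\sigma$. For large $M_0$, Markov's inequality bounds this probability by $\eta$. ∎

The next lemma shows that long-lived relays cannot be kept in favorable positions. Fix $\varepsilon\in(0,1)$ and $\Delta\le\min_\tau|I_\tau|$. Divide the road into intervals of length $\varepsilon$, using an independent uniform offset. Divide each $I_\tau$ into *bins* with lengths in $[\Delta/2,\Delta]$. A *box* is the product of a road interval and a bin $J$ of some class $\tau$. Its fair load is $z_J=\varepsilon N\int_Jf_\tau$, and it is *overloaded* if its load exceeds $(1+\varepsilon)z_J$.

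**Lemma 5 (Dispersion).** *Let $g$ be a covariant map, independent of the grid offset, that sends each vehicle to a vehicle of the same class. Suppose that*

$$
|x_{g(i)}(t)-x_i(t)|\le h/2\qquad\text{for all }t\in[0,T].
$$

*Let the load of a box at time $t$ be the number of vehicles $i$ for which $g(i)$ lies in it. Let $O_t$ be the $\mathbb P^0$-probability that $g(i)$ lies in an overloaded box. For fixed $\varepsilon$, uniformly in $g$,*

$$
\frac1T\int_0^TO_t\,dt\to0\qquad\text{as }T\Delta\to\infty\text{ and }N\Delta\to\infty .
$$

*Proof:* The hypothesis implies $|v_{g(i)}-v_i|\le h/T$. Fix a bin $J$ of class $\tau$, and let $J^+$ and $J^-$ be obtained by enlarging and shrinking it by $h/T$ at each end. Since $f_\tau$ is bounded above and below on $I_\tau$, we have $\int_{J^\pm}f_\tau=(1+o(1))\int_Jf_\tau$, uniformly over bins.

Let $Z_t$ be the load of $[0,\varepsilon)\times J$. Every class-$\tau$ vehicle with speed in $J^-$ has its image speed in $J$. Mass transport gives $\mathbb EZ_t\ge(1-o(1))z_J$.

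Likewise, $\mathbb EZ_t^2$ is the mean per unit length of

$$
\sum_{i,i'}\big(\varepsilon-|x_{g(i)}(t)-x_{g(i')}(t)|\big)_+ ,
$$

summed over ordered pairs whose images belong to the bin $J$. Both original speeds lie in $J^+$. The terms with $i=i'$ contribute at most $(1+o(1))z_J=o(z_J^2)$.

For $i\ne i'$, put $u=|v_i-v_{i'}|$. The images have relative speed at least $u-2h/T$, so the time average of the summand is at most

$$
\min\{\varepsilon,\ \varepsilon^2/(uT-2h)_+\}.
$$

It vanishes unless $i$ and $i'$ come within distance $h+1$ during $[0,T]$. Given their speeds, this restricts their initial relative position to an interval of length $uT+2h+2$. Neither bound depends on $g$. By the Mecke formula, the time-averaged contribution of these pairs is at most

$$
N^2\iint_{J^+\times J^+}f_\tau(v)f_\tau(v')\,\kappa(T|v-v'|)\,dv\,dv',
$$

where

$$
\kappa(s)=(s+2h+2)\min\{\varepsilon,\ \varepsilon^2/(s-2h)_+\}.
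$$

The function $\kappa$ is bounded and tends to $\varepsilon^2$ at infinity. For fixed $s_0$, pairs with $T|v-v'|\le s_0$ carry a fraction $O(s_0/(T\Delta))$ of the measure. The double integral is thus at most $(1+o(1))z_J^2$. Combining the two moments yields

$$
\frac1T\int_0^T\mathbb E(Z_t-z_J)^2dt=o(z_J^2).
$$

Finally,

$$
Z_t\mathbf 1\{Z_t>(1+\varepsilon)z_J\}\le\frac{2(Z_t-z_J)^2}{\varepsilon^2z_J}.
$$

The expectations of the left side, summed over all bins, equal $\varepsilon NO_t$. Since $\sum_Jz_J=\varepsilon N$, the result follows. ∎

**Lemma 6 (Tree Cost).** *Consider a finite rooted tree with nonnegative edge costs and $n$ leaves, all at depth $j\ge0$. Suppose that, for every vertex and every $z\ge0$, its children joined by edges of cost at most $z$ together have at most $2Dz$ leaves in their subtrees. Then the total edge cost $C$ satisfies, for every $w\ge0$,*

$$
w+C\ge n\,\alpha_{j+1}\,(w/D^j)^{1/(j+1)} .
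$$

*Proof:* For $j=0$, both sides equal $w$. For $j\ge1$, order the leaves by the cost of the first edge on their path from the root. For the $k$th leaf, this cost is at least $k/(2D)$. Apply the induction hypothesis to each child of the root, with $w$ replaced by the cost of its edge. This gives

$$
C\ge\sum_{k=1}^n\alpha_j\Big(\frac{k}{2D^j}\Big)^{1/j}\ge\frac{\beta_jn^{1+1/j}}{D}.
$$

The claim follows from (1) for $w>0$ and is trivial for $w=0$. ∎

#### 3) Main Stability Result

For integers $k\ge Q$, let $D_h(k)=\inf_{|S|\le k}\Psi_h(S)$. Let $\Phi_h$ be the greatest convex function on $[Q,\infty)$ that is at most $D_h$ at these integers. It is nonincreasing, and it is continuous on $(Q,\infty)$. It is also positive, because any mixture of integers with mean $K$ has at least half of its mass on values at most $2K$.

**Theorem 1 (Optimal Stability).** *In the model of Section II, fix $h$, $Q$, $f$, and $K$, and let $N\to\infty$.*

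*(a) If $K<Q/h$, no policy has CH intensity at most $K$ for large $N$.*

*(b) If $Q/j<K<Q/(j-1)$ for some $2\le j\le h$, then $\Lambda^\star=\Theta\big(N^{1/(h-j+1)}\big)$.*

*(c) If $K>Q$, then $\Lambda^\star=(1+o(1))\,\Phi_h(K)\,N^{1/h}$.*

*Proof:*

*Achievability.* For (b), take one root speed per class and choose $\varepsilon$ with $Q/(jL)<K$. Lemma 2 gives the upper bound.

For (c), take $j=1$ and $\varepsilon$ small enough that $K'=(1-5\varepsilon)K>Q$. By the definition of $\Phi_h$, some mixture of two codebooks has mean size at most $K'$ and mean $\Psi_h$ at most $\Phi_h(K')+\varepsilon$. Draw the codebook from this mixture in each epoch. By Lemma 2, the CH intensity is at most $K'/L+o(1)<K$, and

$$
\limsup_{N\to\infty}\Lambda^\star/N^{1/h}\le(1+\varepsilon)L^{-2}\big(\Phi_h(K')+\varepsilon\big).
$$

Letting $\varepsilon\to0$ gives the upper bound.

*Converse for (a) and (b).* Let $2\le j\le h+1$ and $K<Q/(j-1)$. Choose $\varepsilon>0$ such that

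$$
(1+\varepsilon)(j-1+2\varepsilon)K/Q\le1-2\varepsilon. \tag{5}
$$

For any policy, some class $\tau$ has CH intensity at most $K/Q$.

Let $\mathcal F$ be the forest of links that remain unchanged throughout $[0,T]$, and let $g(i)$ be the root of the tree of $\mathcal F$ containing $i$. This map satisfies the hypothesis of Lemma 5. Take $\Delta=\min_{\tau'}|I_{\tau'}|$ and a sufficiently large constant $T$, independent of the policy. For large $N$, there is then a time $t\in[0,T]$ with $O_t\le\varepsilon q_\tau$.

The points within distance $(j-1)/2$ of a given CH meet at most $(j-1)/\varepsilon+2$ road intervals. In each interval, the class-$\tau$ boxes that are not overloaded have total load at most $(1+\varepsilon)\varepsilon Nq_\tau$. By (5), such boxes near class-$\tau$ CHs account for an intensity of at most $(1-2\varepsilon)Nq_\tau$. Hence there is a set $B$ of class-$\tau$ vehicles, of intensity at least $\varepsilon Nq_\tau$, for which $g(i)$ is farther than $(j-1)/2$ from every class-$\tau$ CH at time $t$.

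For $i\in B$, the vehicle $g(i)$ has depth at least $j$ under the policy at time $t$. This is impossible for $j=h+1$, which proves (a).

Now let $j\le h$ and $e=h-j+1$. For $i\in B$, the tree of $\mathcal F$ rooted at $g(i)$ has height at most $e-1$. Thus $s_{e-1}(i)=1$, where groups are taken in $\mathcal F$. Moreover, $g(i)$ is not a CH at time $t$ but has no parent in $\mathcal F$, so it changes its parent during $[0,T]$. Such roots have intensity at most $\Lambda T$.

By Lemma 3, Lemma 4 applies to $\mathcal F$ with $\omega=\max\{\Lambda,1\}$. Take $\delta=\varepsilon q_\tau/(2h)$ and apply it at levels $d=e-1,\dots,1$ with $\sigma=(M_0\omega)^{e-1-d}$. Except for an intensity of at most $h\delta N$, the vehicles of $B$ lie in trees of size at most $(M_0\omega)^{e-1}$. Therefore,

$$
\varepsilon q_\tau N/2\le(M_0\omega)^{e-1}\Lambda T\le M_0^{e-1}T\omega^e .
$$

For large $N$, this forces $\omega=\Lambda=\Omega(N^{1/e})$ and proves (b).

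*Converse for (c).* Put $\omega=N^{1/h}$ and $C_0=\Phi_h(K)+1$. It suffices to consider policies with $\Lambda\le C_0\omega$. Fix a small $\varepsilon>0$. All estimates below are uniform over these policies.

*Step 1: Group sizes.* Apply Lemma 4 with $C_0\omega$ in place of $\omega$, and write $M_1=M_0C_0$. Starting from $s_h=1$ gives

$$
\mathbb P^0\big(s_d>(M_1\omega)^{h-d}\big)\le h\delta .
$$

Since $\mathbb E^0[1/s_0]\le K/N$, we also have $\mathbb P^0(s_0<\delta N/K)\le\delta$. Applying Lemma 4 successively at levels $1,\dots,d$ gives

$$
\mathbb P^0\Big(s_d<\frac{\delta N}{K(M_1\omega)^d}\Big)\le(d+1)\delta .
$$

Choose $\delta$ small and use (3). There is then a constant $M\ge1$ such that, with probability at least $1-\varepsilon$,

$$
c\le M\omega/N,\qquad \omega^{h-d}/M\le s_d\le M\omega^{h-d}\quad(0\le d\le h). \tag{6}
$$

*Step 2: Persistent paths and balanced boxes.* For $1\le d\le h$, set

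$$
T_d=\omega^{d-1/2},\qquad \Delta_d=(\varepsilon/M)\,\omega^{1-d}.
$$

Call $i$ *regular* at time $t$ if it satisfies (6), has depth $h$, and, for every $1\le d<h$, none of $A_{d+1}(i),\dots,A_h(i)$ changes its parent during $[t-T_d,t+T_d]$.

A vehicle of depth less than $h$ is the root of its level-$(h-1)$ group. Vehicles of this kind satisfying (6) thus have probability at most $M/\omega$. A vehicle of depth greater than $d$ has at most $M\omega^{h-d-1}$ vehicles satisfying (6) in its subtree. The probability of satisfying (6) but violating the persistence condition for $d$ is consequently at most

$$
2T_d\Lambda\cdot M\omega^{h-d-1}/N\le2C_0M\omega^{-1/2}.
$$

Hence a vehicle is regular with probability at least $1-\varepsilon-o(1)$.

For each $d$, use boxes with bin parameter $\Delta_d$. Let the load of a box count the regular vehicles whose ancestor $A_d$ lies in it. Call a regular vehicle *good* if none of its ancestors $A_1,\dots,A_h$ lies in an overloaded box of the corresponding level.

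To apply Lemma 5 at level $d$, let $g(i)$ be the vehicle $h-d$ parent steps above $i$ at time $0$ if all these steps remain unchanged throughout $[0,T_d]$. Otherwise, let $g(i)=i$. If $i$ is regular at a time $t\in[0,T_d]$, then $A_d(i)=g(i)$ at that time. The loads just defined are therefore at most those in Lemma 5.

We have $T_d\Delta_d=(\varepsilon/M)\sqrt\omega\to\infty$ and $N\Delta_d\ge(\varepsilon/M)\omega\to\infty$. The probability of being regular with an overloaded level-$d$ ancestor is at most $O_t$ for every $t\in[0,T_d]$, and it does not depend on $t$. It is therefore $o(1)$. For large $N$,

$$
\mathbb P^0(\text{good})\ge1-2\varepsilon. \tag{7}
$$

*Step 3: The cost of each depth-1 subtree.* Let $u$ be a vehicle of depth $1$ with $n(u)\ge1$ good vehicles in its subtree. Their paths to $u$ form a tree with all leaves at depth $h-1$. By (4) and (6), every speed in this tree is within $M^2/\omega$ of $v_u$. Put

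$$
D_u=(1+\varepsilon)^4Nf_{\tau_u}(v_u).
$$

Consider a vertex of this tree at policy depth $d-1$, where $2\le d\le h$. Its children with relative speed at most $y$ lie in a rectangle of spatial length $1$ and speed width $2y$. The boxes containing them have total spatial length at most $1+2\varepsilon$ and total speed width at most $2y+2\Delta_d$, and none is overloaded. Since $\Delta_d\to0$, the density on their bins is at most $(1+\varepsilon)f_{\tau_u}(v_u)$ for large $N$. These children therefore carry at most $2D_u(y+\Delta_d)$ good leaves.

Give each link from depth $d$ to depth $d-1$ a cost equal to its relative speed plus $\Delta_d$. The tree now satisfies Lemma 6 with $D=D_u$ and $j=h-1$. By (6), the vertices at depth $d$ in all such trees have intensity at most $NM/\omega^{h-d}$. The added costs thus total at most $h\varepsilon\omega$ per unit length.

Apply Lemma 6 with $w=y(u)$, sum over $u$, and use Lemma 3. Writing $u=A_1(i)$ for the typical vehicle $i$, we obtain

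$$
\frac{\Lambda}{\omega}+h\varepsilon\ge\frac{\alpha_h}{(1+\varepsilon)^4}\,
\mathbb E^0\Big[\mathbf 1_{\rm good}\;y(u)^{1/h}f_{\tau_u}(v_u)^{1/h-1}\Big]. \tag{8}
$$

*Step 4: The links to the CHs.* For a road interval $X$ of the grid, let $S^X_\tau$ be the set of speeds of class-$\tau$ CHs within distance $1/2$ of $X$. Define

$$
\psi_X(\tau,v)=\min\{\mathrm{dist}(v,S^X_\tau),|I_\tau|\}^{1/h}f_\tau(v)^{1/h-1},
$$

where the distance to the empty set is infinite. These functions are uniformly bounded and equicontinuous on each $I_\tau$. If $u\in X$, the factor following the indicator in (8) is at least $\psi_X(\tau_u,v_u)$.

Take $X$ to be the interval containing the origin, so that $\mathbb E|S^X|\le(1+\varepsilon)K$. For each level-1 bin $J$, let $G_J$ count the good vehicles whose ancestor $A_1$ lies in $X\times J$. Then $G_J\le(1+\varepsilon)z_J$, and (7) gives

$$
\mathbb E\sum_J\big((1+\varepsilon)z_J-G_J\big)\le3\varepsilon\cdot\varepsilon N. \tag{9}
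$$

By mass transport and (9), the expectation in (8) is at least

$$
\frac1{\varepsilon N}\,\mathbb E\sum_JG_J\inf_J\psi_X
\ \ge\ \mathbb E\sum_\tau\int_{I_\tau}\psi_X(\tau,v)f_\tau(v)\,dv-r(\varepsilon).
$$

Here $r(\varepsilon)\to0$ as $\varepsilon\to0$, independently of $N$ and the policy, because the bins have length at most $\varepsilon$.

If $S^X_\tau$ is empty, then $G_J=0$ for every bin of class $\tau$. By (9), this has probability at most $3\varepsilon/q_\tau$. Adding one point for each missing class produces a codebook $\widetilde S$ with $\mathbb E|\widetilde S|\le K+O(\varepsilon)$ and

$$
\alpha_h\sum_\tau\int_{I_\tau}\psi_Xf_\tau\ge\Psi_h(\widetilde S)\ge\Phi_h(|\widetilde S|).
$$

Jensen's inequality and (8) now give

$$
\liminf_{N\to\infty}\frac{\Lambda^\star}{\omega}\ge
\frac{\Phi_h(K+O(\varepsilon))-\alpha_hr(\varepsilon)}{(1+\varepsilon)^4}-h\varepsilon .
$$

Letting $\varepsilon\to0$ proves (c). ∎

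*Stability Remark:* The thresholds have a direct interpretation. Relays that serve their children for a long time must have a range of speeds, and Lemma 5 shows that they then spread evenly along the road. The levels above them must therefore already cover the whole road. With $K/Q$ CHs per class, this consumes $j-1$ hops, and only the remaining $h-j+1$ hops improve the exponent. Theorem 1 does not cover the threshold values $K=Q/j$ themselves, and part (b) determines the order but not the constant.

## V. Performance Evaluation

This section evaluates Theorem 1 analytically. With speeds in physical units, the rate per segment of length $2R$ is obtained by dividing the expressions below by $2R$. The rate per vehicle is $\Lambda^\star/N$.

### A. Dependence on Speeds and Tasks

**Corollary 1 (Entropy Law).** *As $K\to\infty$,*

$$
\Phi_h(K)\sim\beta_hW_hK^{-1/h},\qquad
W_h=\Big(\sum_\tau\int f_\tau(v)^{1/(h+1)}dv\Big)^{(h+1)/h}.
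$$

*Proof:* Divide the intervals $I_\tau$ into fixed pieces $P$ on which the density is within a factor $1\pm\eta$ of a constant $f_P$. With $k_P$ equally spaced codebook points, a piece contributes at most

$$
(1+\eta)\,\beta_hf_P^{1/h}|P|^{1+1/h}k_P^{-1/h}
$$

to (2). For any placement of $k_P$ points in $P$, adding its endpoints and applying convexity to the gaps gives the same expression as a lower bound, with $1-\eta$ and $k_P+1$ in place of $1+\eta$ and $k_P$. Hölder's inequality shows that the best allocation has $k_P$ asymptotically proportional to $|P|f_P^{1/(h+1)}$. Refining the pieces yields $D_h(k)\sim\beta_hW_hk^{-1/h}$.

This gives the upper bound for $\Phi_h$. Since $D_h$ is positive, for each $\eta>0$ there is $k_0$ such that $D_h(k)\ge(1-\eta)\beta_hW_h(k+k_0)^{-1/h}$ for all $k\ge Q$. The right side is convex and hence also bounds $\Phi_h$ from below. ∎

The quantity $\log W_h$ is the Rényi entropy of order $1/(h+1)$ of the pair (task class, speed). Suppose that class and speed are independent. In the limit of large $N$ followed by large $K$, keeping classes in separate clusters multiplies the optimal rate by

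$$
\Big(\sum_\tau q_\tau^{1/(h+1)}\Big)^{(h+1)/h}.
$$

For equally likely classes, this factor is $Q$ for every $h$. Additional hops therefore do not remove the cost of task separation.

### B. Dependence on the Hop Limit and Cellular Budget

Suppose that the classes are equally likely and speeds are uniform on an interval of width $V$. Convexity gives $D_h(k)\ge\beta_hQVk^{-1/h}$, with equality when $Q$ divides $k$. For every multiple $K>Q$ of $Q$, Theorem 1 becomes

$$
\Lambda^\star\sim\frac{h\,(h!)^{1/h}}{2(h+1)}\;QV\Big(\frac NK\Big)^{1/h}.
$$

The mean cluster size $N/K$ thus enters linearly with one hop, through its square root with two hops, and through its cube root with three. Table I lists the regimes for the hop limits simulated in [1].

**Table I.** Growth of $\Lambda^\star$ as $N\to\infty$.

| CH budget per class | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|
| $1/3<K/Q<1/2$ | infeasible | infeasible | $\Theta(N)$ |
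| $1/2<K/Q<1$ | infeasible | $\Theta(N)$ | $\Theta(N^{1/2})$ |
| $K/Q>1$ | $\Theta(N)$ | $\Theta(N^{1/2})$ | $\Theta(N^{1/3})$ |

The table shows the price of using every hop to reduce cellular traffic. At the smallest feasible budgets, each vehicle changes its parent at a rate that stays bounded away from zero as traffic becomes denser, however relative speeds are used.

The converse also applies to rules that keep CHs of the same class more than $hR$ apart. Such rules have $K\le2Q/h$. For $h\ge3$, taking $j=\lceil h/2\rceil$ shows that they incur $\Lambda=\Omega(N^{1/(\lfloor h/2\rfloor+1)})$, whereas any fixed budget $K>Q$ permits $\Theta(N^{1/h})$.

## VI. Conclusion

This paper characterized the trade-off between cellular load and parent changes for task-separated multi-hop clustering in dense, constant-speed Poisson highway traffic. Away from the thresholds $K=Q/j$, the optimal exponent is the reciprocal of the number of hops left after road coverage has been secured. Above one CH per class per segment, the optimal constant is given by a quantization problem. A causal rule matches these limits, so knowledge of the future improves neither the exponent nor that constant. The results concern link stability and do not by themselves bound learning accuracy. The behavior at the thresholds, the constants for $K<Q$, and extensions to changing speeds and road networks remain open.
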